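# Capturing Approximate Ridge Functions: The Price of Model Error in $R$ Rounds of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ on $[0,1]^N$ lies within an unknown distance $\epsilon$ of a ridge function $g(a\cdot x)$. Here $g$ is in the unit ball of $C^s$, and $a$ is a probability vector with at most $k$ nonzero entries. We ask for the smallest $\kappa$ such that $n$ point queries, asked in $R$ rounds, recover $f$ with uniform error $\kappa\epsilon+m^{-s}$. For $m\ge m_0(s)$ and $n$ at least a fixed power of $mk\log N$, we prove that
$$\kappa\asymp \sqrt Y\,\min\{m,Y\}^{1/(2^{R+1}-2)},\qquad Y:=\max\{1,k/\log n\},$$
with constants depending only on $s>0$. The lower bound holds for all $n\ge2$ and for randomized algorithms. For $k=m=N$, the exponents of $Y$ are $1,2/3,4/7,\dots$, and making up for one lost round takes $\exp(N^{c(R)})$ queries. For directions in an $\ell_q$ ball, $q<1$, we find the order of $\kappa$ for fully adaptive algorithms, again above a polynomial budget.

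## 1 Functions which only approximately fit a model

### 1.1 The question

A model for functions of many variables is rarely satisfied exactly, so one wants to know how much a recovery algorithm must magnify the model error. DeVore's Paris notes [5] treat two models on $\Omega:=[0,1]^N$. The first includes the functions $g(x_j)$ with $g\in C^s$ and $j$ unknown. By Theorem 4.2 of [5], any $f$ within $\epsilon$ of such a function can be recovered with error $C(\epsilon+m^{-s})$ from $O(m+\log N)$ queries. The second model consists of the ridge functions $g(a\cdot x)$, with $a$ a compressible probability vector. Theorem 7.2 of [5] assumes that $f$ has exactly this form.

We determine how far the first theorem carries over to ridge functions. The constant in front of $\epsilon$ must grow with the number of significant coordinates. More surprisingly, its growth rate depends on the number of rounds of adaptivity, and no polynomial increase in the number of queries replaces a round.

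The reason is that $g$ may be supported near $0$. A query is then informative only if it nearly avoids the heavy coordinates of $a$. While these are unknown, the query has to be sparse, and a sparse query says little about the lighter coordinates. Each round can therefore uncover only one more layer of $a$.

### 1.2 Earlier work

The two models were developed by DeVore, Petrova and Wojtaszczyk [6] and by Cohen, Daubechies, DeVore, Kerkyacharian and Picard [4]. Without the sign condition on $a$, recovery on the cube is intractable in general, even from exact data [8]. Inexact values of ridge functions on the ball are considered in [14], for random noise and $g'(0)>0$, and in [17], for analytic profiles.

The closest results concern linear functions. On the discrete cube, Chierichetti, Das, Dasgupta and Kumar [3] showed that polynomially many queries force a magnification of order $\sqrt{N/\log N}$. Feige, Feldman and Talgam-Cohen [10] obtained $O(\sqrt N)$ with non-adaptive queries. See also [15]. Our Lemma 3.2 is essentially this known lower bound. To our knowledge, the lower bound for $R$ rounds and the matching algorithm are new, including the case $R=1$.

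Several of our tools have a history. Hidden layers which are revealed one per round appear in [13, 1]. Our sequence of exponents also occurs for batched bandits [16]. Paths which alternate between two families of level sets go back to [7]. Section 5 is a variant of known results on random $0/1$ polytopes [9, 11] and uses the fourth moment method [2].

## 2 Model classes and amplification constants

Let $N\ge3$ and $s>0$, and let $\nu$ be the largest integer less than $s$. We denote by $U^s$ the set of functions $g$ on $[0,1]$ such that $g,\dots,g^{(\nu)}$ are bounded by $1$ and $g^{(\nu)}$ is Hölder of order $s-\nu$ with constant $1$. In particular,
$$|g(t)-g(t')|\le|t-t'|^{\bar s},\qquad \bar s:=\min\{s,1\}.\tag{2.1}$$
For a compact set $\mathcal A$ of probability vectors in $\mathbb R^N$, let
$$\mathcal F(\mathcal A):=\{g(a\cdot x):\ g\in U^s,\ a\in\mathcal A\}.$$
Our first choice is the set $\mathcal A_k$ of probability vectors with at most $k$ nonzero entries. The case $k=1$ is the model of Theorem 4.2 in [5], and $k=N$ allows all probability vectors. Compressible vectors are treated in §6.

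An algorithm has $R$ *rounds* if it asks its queries in $R$ batches, each depending only on the answers to earlier batches. Thus $R=1$ means non-adaptive, and $R=\infty$ means fully adaptive. The output $\hat f$ may be any function. The *amplification constant* $\kappa_R(\mathcal A;n,m)$ is the infimum of all $\kappa$ for which some deterministic algorithm, with $R$ rounds and at most $n$ queries in total, satisfies
$$\|f-\hat f\|\le\kappa\,\operatorname{dist}(f,\mathcal F(\mathcal A))+m^{-s},\qquad f\in C(\Omega).\tag{2.2}$$
Norms and distances of functions are uniform. For randomized algorithms we take the expectation on the left. Logarithms are natural, and we put
$$Y:=\max\Big\{1,\frac{k}{\log n}\Big\},\qquad \gamma_R:=\frac1{2^{R+1}-2},\qquad\gamma_\infty:=0.\tag{2.3}$$

**Theorem 2.1** *There are positive constants $c,C,B,m_0$, depending only on $s$, such that for $1\le k\le N$, $m\ge m_0$ and $1\le R\le\infty$,*
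$$c\sqrt Y\min\{m,Y\}^{\gamma_R}\le\kappa_R(\mathcal A_k;n,m)\le C\sqrt Y\min\{m,Y\}^{\gamma_R}.\tag{2.4}$$
*The lower bound holds for every $n\ge2$, also for randomized algorithms. The upper bound holds for $n\ge(mk\log N)^B$.*

**Gain of Adaptivity:** Take $k=m=N$ large. Above the polynomial threshold, $\kappa_1\asymp Y$, $\kappa_2\asymp Y^{2/3}$, $\kappa_3\asymp Y^{4/7}$ and $\kappa_\infty\asymp Y^{1/2}$. With $R+1$ rounds, polynomially many queries achieve the constant $N^{1/2+\gamma_{R+1}}$. With $R$ rounds, the same constant requires
$$n\ge\exp\big(cN^{1/(2^{R+1}-1)}\big).$$
Likewise, the constant $\sqrt N$ takes polynomially many adaptive queries, but at least $\exp(c\sqrt N)$ non-adaptive ones.

Until §6, the constants $c,C$ depend only on $s$. We write $\mathbf 1:=(1,\dots,1)$, $e_j$ for the coordinate vectors, and $e_A:=\chi_A/\#(A)$ for a set $A$ of coordinates.

## 3 Lower bounds

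We always have $\kappa_R\ge1$. Indeed, take $f$ to be one of a very large number of disjoint bumps of height $\pm\epsilon$, chosen at random, and let $\epsilon\to\infty$. Better bounds come from the following observation.

**Lemma 3.1** *Let $f,f'$ be random functions with the same finitely supported distribution. Suppose that both are within $\epsilon$ of $\mathcal F(\mathcal A)$ and that $\|f-f'\|\ge8m^{-s}-2\epsilon$. Suppose also that each deterministic algorithm with $n$ queries and $R$ rounds receives the same answers from $f$ and $f'$ with probability at least $1/2$. Then $\kappa_R(\mathcal A;n,m)\ge m^{-s}/(2\epsilon)$, also for randomized algorithms.*

**Proof:** When the answers agree, the two errors add up to at least $\|f-f'\|$. Hence the average error on $f$ is at least $2m^{-s}-\epsilon/2$. This remains true after averaging over the random choices of an algorithm. So (2.2) gives $\kappa+1/2\ge m^{-s}/\epsilon$, and we use $\kappa\ge1$. $\square$

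We need three further ingredients. The first is soft thresholding, $\psi_\epsilon(t):=\operatorname{sign}(t)(|t|-\epsilon)_+$. This function is continuous, vanishes on $[-\epsilon,\epsilon]$, and satisfies $|\psi_\epsilon(t)-t|\le\epsilon$.

The second is Bernstein's inequality, which applies to sampling without replacement by [12, Theorem 4]. Let $x\in\Omega$ have average $\bar x$ on a set of coordinates, and let $A$ be a uniformly random $d$-element subset of that set. Then, with probability at least $1-2e^{-\lambda}$,
$$|e_A\cdot x-\bar x|\le\sqrt{2\bar x\lambda/d}+\lambda/d.\tag{3.1}$$

The third is a profile supported near $0$. Fix a $C^\infty$ function $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$, and let
$$g(t):=8m^{-s}\phi(t/\tau),\qquad\tau:=C_s/m.\tag{3.2}$$
If $C_s$ is large and $m\ge m_0$, then $\tau\le1/2$ and $g\in U^s$. The Lipschitz constant of $g$ is at most $Cm^{-s}/\tau$.

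### 3.1 Unrestricted adaptivity

**Lemma 3.2** *Let $0<\eta\le1$ and $2d+1\le N$. Suppose that some $g\in U^s$ has $|g(0)-g(\eta)|=8m^{-s}$ and Lipschitz constant at most $Cm^{-s}/\eta$. Suppose that $\mathcal A$ contains $\eta e_A+(1-\eta)e_{2d+1}$ for every $d$-element set $A\subset\{1,\dots,2d\}$. Then, for $n\ge2$,*
$$\kappa_\infty(\mathcal A;n,m)\ge c\sqrt{d/\log n},$$
*also for randomized algorithms.*

**Proof:** Put $\lambda:=\log(4n)$. We may assume $d\ge\lambda$. Choose $A$ at random, and let $G$ be the corresponding ridge function. Let $\bar G$ be the ridge function obtained by using $\{1,\dots,2d\}$ in place of $A$. Define
$$f:=\bar G+\psi_\epsilon(G-\bar G),\qquad \epsilon:=3Cm^{-s}\sqrt{\lambda/d},$$
and define $f'$ in the same way from $\{1,\dots,2d\}\setminus A$. Evaluation at $\chi_A$ shows that $\|f-f'\|\ge8m^{-s}-2\epsilon$.

On the input $\bar G$, a deterministic algorithm asks at most $n$ fixed points. With probability at least $1/2$, all of them satisfy (3.1) for $A$, and hence also for its complement. Then $f=f'=\bar G$ at these points, and Lemma 3.1 applies. $\square$

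Taking the profile (3.2), $\eta=\tau$ and $d=\lfloor(k-1)/2\rfloor$, and recalling that $\kappa_R\ge1$, we obtain
$$\kappa_R(\mathcal A_k;n,m)\ge c\sqrt Y\qquad\text{for every }R.\tag{3.3}$$

### 3.2 The general case of $R$ rounds

We may assume that $R\le n$, since further rounds cannot be used and $\gamma_R$ decreases. We may also assume $Y>1$. Let $g$ be the profile (3.2), and put
$$\lambda:=\log(4n(R+2)),\qquad X:=\min\Big\{\frac1{2\tau},\frac k{8\lambda}\Big\},\qquad\beta:=X^{\gamma_R}.$$
Then $\lambda\le C\log n$ and $\min\{m,Y\}^{\gamma_R}\le C\beta$. If $\beta<8$, the lower bound in (2.4) follows from (3.3). So we assume $\beta\ge8$, which implies $k\ge4^{R+1}$.

**The layers:** Let $d:=4^R\lfloor k/4^{R+1}\rfloor$, so that $k/8\le d\le k/4$. We define sizes and weights by
$$d_i:=4^{i-R}d,\qquad w_i:=16^{i-R}\beta^{2^{R+1-i}-2},\qquad 0\le i\le R,$$
together with $d_{R+1}:=d$ and $w_{R+1}:=0$. Then $w_R=1$, $w_0\le X$, and for $1\le i\le R$,
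$$w_{i-1}\ge4w_i,\qquad \frac{\lambda}{d_{i-1}}\le\frac1{w_{i-1}},\qquad\frac{w_i}{\sqrt{w_{i-1}d_i}}=\frac{4\cdot2^{i-R}}{\beta\sqrt d}.\tag{3.4}$$

The sizes add up to less than $k$. Partition the first $\sum_i d_i$ coordinates uniformly at random into sets $A_0,\dots,A_{R+1}$ of these sizes. Since $\tau\sum_i w_i\le1$, the vector
$$a:=\tau\sum_{i=0}^{R}w_ie_{A_i}+\Big(1-\tau\sum_{i=0}^Rw_i\Big)e_k\tag{3.5}$$
belongs to $\mathcal A_k$.

For $1\le i\le R+1$, let $a^{(i)}$ be obtained from $a$ by replacing its entries on $A_i\cup\dots\cup A_{R+1}$ by their average. Thus $a^{(R+1)}=a$. With $G_i(x):=g(a^{(i)}\cdot x)$, we define
$$f_i:=G_1+\sum_{l=1}^{i-1}\psi_{\epsilon_l}(G_{l+1}-G_l),\qquad \epsilon_l:=60\,\tau\operatorname{Lip}(g)\,\frac{2^{l-R}}{\beta}\sqrt{\frac\lambda d}.\tag{3.6}$$
Notice that $f_i$ depends only on $A_0,\dots,A_{i-1}$. Our hard function is $f:=f_{R+1}$. It satisfies
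$$\|f-G_{R+1}\|\le\epsilon:=\sum_{l=1}^R\epsilon_l\le Cm^{-s}\beta^{-1}\sqrt{\lambda/k}.\tag{3.7}$$

We call $x\in\Omega$ *$i$-balanced* if (3.1) holds for each of the sets $A_{i-1},\dots,A_{R+1}$, with its own size in place of $d$. Here $\bar x$ is the average of $x$ on the union of these sets.

**Lemma 3.3** *If $1\le i\le R$ and $x$ is $i$-balanced, then $f(x)=f_i(x)$.*

**Proof:** Fix $l$ with $i\le l\le R$. We must show that $|G_{l+1}(x)-G_l(x)|\le\epsilon_l$.

*Case 1: $\bar x\ge8/w_{l-1}$.* By (3.4) we have $\lambda/d_{l-1}\le\bar x/8$. Hence (3.1) gives
$$e_{A_{l-1}}\cdot x\ge\tfrac38\bar x\ge3/w_{l-1}.$$
Both $a^{(l)}$ and $a^{(l+1)}$ dominate $\tau w_{l-1}e_{A_{l-1}}$ coordinatewise. Their inner products with $x$ therefore exceed $\tau$, and $G_l(x)=G_{l+1}(x)=0$.

*Case 2: $\bar x<8/w_{l-1}$.* For $j\ge l$ we have $\lambda/d_j\le\lambda/d_l\le1/w_{l-1}$, and so
$$|e_{A_j}\cdot x-\bar x|\le5\sqrt{\lambda/(w_{l-1}d_l)}.$$
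We can write $a^{(l+1)}-a^{(l)}=\sum_{j\ge l}c_je_{A_j}$, where $\sum c_j=0$ and $\sum|c_j|\le2\tau\sum_{j\ge l}w_j\le3\tau w_l$. By (3.4),
$$|(a^{(l+1)}-a^{(l)})\cdot x|\le15\tau w_l\sqrt{\frac{\lambda}{w_{l-1}d_l}}=60\,\tau\,\frac{2^{l-R}}\beta\sqrt{\frac\lambda d}.$$
Multiplying by $\operatorname{Lip}(g)$ gives $\epsilon_l$. $\square$

**Proof of the lower bound in Theorem 2.1:** Run a deterministic algorithm, answering the queries of round $i$ with the values of $f_i$. The queries of round $i$ then depend only on $A_0,\dots,A_{i-2}$. Given these sets, each $A_l$ with $l\ge i-1$ is a uniformly random subset of size $d_l$ of the coordinates which remain to be assigned. So with probability at least $1-2n(R+2)e^{-\lambda}=1/2$, every query of every round $i$ is $i$-balanced. By Lemma 3.3, this run is then the run on $f$.

Define $f'$ by interchanging $A_R$ and $A_{R+1}$. This preserves the distribution of the partition, the functions $f_1,\dots,f_R$, and the property of being balanced. On the same event, $f$ and $f'$ therefore give the same answers.

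At $\chi_{A_R}$, the two underlying ridge functions have the values $g(\tau)=0$ and $g(0)=8m^{-s}$. Lemma 3.1 and (3.7) give $\kappa_R\ge c\beta\sqrt{k/\lambda}$, as required. $\square$

## 4 An algorithm with $R$ rounds

We work with a slightly larger set of directions, which will also serve in §6. A *dyadic* number will mean a power of $1/2$. Fix a dyadic $h\le1/4$, integers $1\le R\le k\le K\le N$, and a number $1\le L\le k$. In this section and the next,
$$Y:=k/L,\qquad\zeta:=\tfrac14h^{\max\{s,1\}},\qquad\rho:=h/(8k).$$
For our final choice of $L$, this $Y$ agrees with (2.3) up to a factor $4$.

Let $\sigma_k(a)$ be the sum of all but the $k$ largest entries of $a$. We take $\mathcal A$ to be the set of probability vectors which have at most $K$ nonzero entries and satisfy $\sigma_k(a)\le\zeta$.

A vector $v\in\{0,1\}^N$ describes a partition of the coordinates into two sets. It determines the square
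$$\Sigma(v):=\{\alpha v+\alpha'(\mathbf 1-v):\ 0\le\alpha,\alpha'\le1\}\subset\Omega.$$
As in [5], the *base points* of $v$ are the points of this square with $\alpha,\alpha'$ on a uniform grid. We use the spacing $1/\lceil(k/h^s)^{1/\bar s}\rceil$. All our queries are base points, and adaptivity enters only in the choice of the partitions.

Given $p\in[\rho,1/4]^N$, we call $y$ *admissible for $p$* if
$$y\in[\rho,1/2]^N\qquad\text{and}\qquad\sum_j\frac{(y_j-p_j)^2}{p_j}\le L.$$
To each $p$ we attach a family $\mathcal V(p)\subset\{0,1\}^N$ with the following property.

**Hull Assumption** *If $y$ is admissible for $p$ and $J$ is a set of at most $2K$ coordinates, then the restriction of $y$ to $J$ is a convex combination of the restrictions of the vectors in $\mathcal V(p)$.*

We show in §5 that this can be arranged with
$$\#(\mathcal V(p))\le C\rho^{-2}e^{2L}K^2\log N.\tag{4.1}$$

**The Algorithm:** Start with $\hat a^0:=e_1$. In round $i=1,\dots,R$, form the vector $p=\mathbf 1/(4Y)$ and, for all dyadic $T,\eta$ with $h\le T\le\eta\le1$, the vector with entries
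$$p_j:=\frac{T}{4(k\hat a^{i-1}_j+\eta)}.\tag{4.2}$$
All these vectors lie in $[\rho,1/4]^N$. For each of them, ask for $f$ at the base points of every $v\in\mathcal V(p)$. Then choose $(\hat g^i,\hat a^i)$ in the compact set $U^s\times\mathcal A$ so as to minimize the largest value of $|f(x)-\hat g^i(\hat a^i\cdot x)|$ over all points asked so far. The output is $\hat f(x):=\hat g^R(\hat a^R\cdot x)$.

For the analysis, let $\epsilon:=\operatorname{dist}(f,\mathcal F(\mathcal A))$, and let $g(a\cdot x)$ attain this distance. The algorithm does not use $\epsilon$. Put $\delta:=4\epsilon+4h^s/k$.

**Matching Property:** *If $v$ is used in one of the first $i$ rounds, then*
$$|g(a\cdot x)-g(\hat a^i\cdot x)|\le\delta,\qquad x\in\Sigma(v).\tag{4.3}$$

Indeed, $g(a\cdot x)$ and $\hat g^i(\hat a^i\cdot x)$ differ by at most $2\epsilon$ at the base points. By (2.1), they differ by at most $\delta/2$ on $\Sigma(v)$. This square contains the points $t\mathbf 1$, so $\|g-\hat g^i\|\le\delta/2$, and (4.3) follows.

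We shall use (4.3) to walk along $[0,1]$ in steps, each of which changes $g$ by at most $\delta$. The first lemma says how long a step can be.

**Lemma 4.1** *Let $p$ be used in one of the first $i$ rounds, and put $b:=a-\hat a^i$. If $y$ is admissible for $p$ and $0<t\le1/2$, then*
$$|g(t+\ell)-g(t)|\le\delta\qquad\text{for}\qquad0\le\ell\le\frac{t\,|b\cdot y|}{2(t+a\cdot y)}.$$
*The same holds with $\hat a^i\cdot y$ in the denominator in place of $a\cdot y$.*

**Proof:** The function
$$v\mapsto|b\cdot v|(t+a\cdot y)-|b\cdot y|(t+a\cdot v)$$
is convex, depends on at most $2K$ coordinates, and vanishes at $y$. By the Hull Assumption, it is nonnegative at some $v\in\mathcal V(p)$.

Let $r:=\min\{a\cdot v,\hat a^i\cdot v\}$. For $0\le\xi\le t/(2(t+a\cdot v))$, the point $x:=(t-\xi r)\mathbf 1+\xi v$ lies in $\Sigma(v)$. The numbers $a\cdot x$ and $\hat a^i\cdot x$ are $t$ and $t+\xi|b\cdot v|$, in some order. By the choice of $v$, the values $\xi|b\cdot v|$ cover the stated range of $\ell$. Now apply (4.3). The argument is symmetric in $a$ and $\hat a^i$. $\square$

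The steps become longer once we know roughly where $a$ is heavy. We say that $\hat a$ is *$\eta$-comparable* with $a$ if
$$a\cdot z\le2\,\hat a\cdot z+\eta\quad\text{and}\quad\hat a\cdot z\le2\,a\cdot z+\eta\qquad\text{for all }z\in\Omega.\tag{4.4}$$
This is automatic when $\eta\ge1$.

**Lemma 4.2** *Let $1\le i\le R$ and $z\in\Omega$, and suppose that $D:=|(a-\hat a^i)\cdot z|\ge2\zeta$. Then*
$$|g(t+\ell)-g(t)|\le\delta\qquad\text{for}\qquad0\le\ell\le\frac{t\,\theta D}{8(2t+\theta\,a\cdot z)}\tag{4.5}$$
*in each of the following cases.*

(i) *$\theta=1/(4Y)$ and $h\le t\le1/2$. In this case $a\cdot z$ may be replaced by $\hat a^i\cdot z$.*

(ii) *$\theta=\sqrt{T/(20Y\eta)}$ and $T\le t\le1/2$. Here $h\le T\le\eta\le1$ are dyadic, $a\cdot z\le\eta$, and $\hat a^{i-1}$ is $\eta$-comparable with $a$.*

**Proof:** Let $S$ consist of the positions of the $k$ largest entries of $a$ and of the $k$ largest entries of $\hat a^i$. Let $z'$ agree with $z$ on $S$ and vanish elsewhere. Then $\#(S)\le2k$ and, with $b:=a-\hat a^i$,
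$$|b\cdot z'|\ge D-\zeta\ge D/2.$$

It suffices to find $y$ with $a\cdot y\le t$ such that $y$ and $y+\theta z'$ are admissible for a vector $p$ of round $i$. Indeed, one of these two points then has inner product with $b$ at least $\theta D/4$ in absolute value. Both have inner product with $a$ at most $t+\theta\,a\cdot z$. So Lemma 4.1 gives (4.5).

(i) Take $p=\mathbf 1/(4Y)$. Let $y$ equal $\rho$ on $S$ and $1/(4Y)$ elsewhere. Both $y$ and $y+\theta z'$ differ from $p$ only on $S$, and there by at most $1/(4Y)$. They are admissible because $2k/(4Y)\le L$. Also, $a\cdot y$ and $\hat a^i\cdot y$ are both at most $\rho+\zeta\le h$.

(ii) Take $y=p$, with $p$ given by (4.2). Then $\|p\|_\infty\le T/(4\eta)$. Each of the $k$ largest entries of $\hat a^{i-1}$ contributes at most $T/(4k)$ to $\hat a^{i-1}\cdot p$. The other entries together contribute at most $\zeta T/(4\eta)\le T/16$. Applying (4.4) to $p/\|p\|_\infty$, we find
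$$a\cdot p\le2\,\hat a^{i-1}\cdot p+\eta\|p\|_\infty\le\tfrac58T+\tfrac14T\le t.$$
The other half of (4.4) gives $\hat a^{i-1}\cdot z'\le3\eta$. Therefore
$$\sum_j\frac{(\theta z'_j)^2}{p_j}\le\frac{4\theta^2}T\big(k\,\hat a^{i-1}\cdot z'+2k\eta\big)\le\frac{20\theta^2k\eta}T=L.$$
Since $\theta\le1/4$, the point $p+\theta z'$ is admissible. $\square$

**Theorem 4.3** *The algorithm asks at most $(K/h)^{B_0}e^{2L}\log N$ queries, and*
$$\|f-\hat f\|\le C_1(\kappa\epsilon+h^s),\qquad\kappa:=\sqrt Y\min\{1/h,Y\}^{\gamma_R}.\tag{4.6}$$
*The constants $B_0$ and $C_1$ depend only on $s$.*

**Proof:** There are $R\le k$ rounds and $O(\log^2(1/h))$ families in each round. The count follows from (4.1) and the grid spacing.

For the error, first let $x\in[h,1-h]^N$. Denote the two numbers $a\cdot x$ and $\hat a^R\cdot x$ by $u\le\tau$. We claim that
$$|g(u)-g(\tau)|\le C(\kappa\delta+h^s).\tag{4.7}$$
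If $\tau-u<2\zeta$, this follows from (2.1). So assume $\tau-u\ge2\zeta$.

Each square $\Sigma(v)$ is invariant under $x\mapsto\mathbf 1-x$. Hence (4.3), and with it both lemmas, also hold for the profile $g(1-\cdot)$. By this symmetry, it suffices to treat the part of $[u,\tau]$ to the left of $1/2$. Thus we assume $u<1/2$, put $u_2:=\min\{\tau,1/2\}$, and bound $|g(u)-g(u_2)|$.

*Step 1: moving away from $0$.* Put $u_1:=\min\{u+(\tau-u)/(96Y),\,u_2\}$. Apply Lemma 4.2(i) with $i=R$, $z=x$ and $t=u$, using the smaller of the two inner products. It gives $|g(u)-g(u_1)|\le\delta$. If $u_1=u_2$, we are done. Otherwise it remains to cross the interval
$$I:=[u_1,u_2]\subset\big[\max\{h,\tau/(96Y)\},\ \min\{\tau,1/2\}\big].$$
Let $\mathcal T$ be the set of dyadic $T$ for which $I\cap[T,2T]$ has positive length. Then $\mathcal T\subset[h,\tau]$ and $\#(\mathcal T)\le C\log(2Y)$.

*Step 2: choosing a round.* Put $\mu:=\min\{1/h,Y\}^{\gamma_R}$ and
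$$\eta_i:=\tau\mu^{2^{R+1-i}-2},\qquad0\le i\le R.$$
This sequence is nonincreasing, and
$$\eta_0=\tau\min\{1/h,Y\},\qquad\eta_R=\tau,\qquad\sqrt{\eta_{i-1}\tau}=\mu\eta_i.\tag{4.8}$$
Let $i$ be the first index in $\{1,\dots,R-1\}$ for which $\hat a^i$ is not $\eta_i$-comparable with $a$. If there is none, let $i:=R$. We claim that there is $z\in\Omega$ such that, with $D:=|(a-\hat a^i)\cdot z|$,
$$\max\{a\cdot z,\hat a^i\cdot z\}=\eta_i,\qquad D\ge2\zeta,\qquad|I\cap[T,2T]|\le\frac{4TD}{\eta_i}\quad(T\in\mathcal T).\tag{4.9}$$

If $i<R$, take a point which violates (4.4) with $\eta=\eta_i$, and scale it down until the larger inner product equals $\eta_i$. Then $D\ge\eta_i/2\ge2\zeta$, and (4.9) holds.

If $i=R$, take $z=x$. When $u\le\tau/2$, we again have $D\ge\eta_i/2$. When $u>\tau/2$, every $T\in\mathcal T$ exceeds $\tau/4$, and we use $|I|\le D$.

*Step 3: counting the steps.* Fix $T\in\mathcal T$. We show that (4.5) holds for $T\le t\le1/2$ with some $\theta$ satisfying
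$$T/\theta\le7\sqrt{Y\eta_{i-1}T}.\tag{4.10}$$
If $i=1$ and $Y<1/h$, then $\eta_0=Y\tau\ge YT$, and Lemma 4.2(i) gives (4.10).

In every other case, $\hat a^{i-1}$ is $\eta_{i-1}$-comparable with $a$. This follows from the choice of $i$ if $i>1$, and from $\eta_0=\tau/h\ge1$ if $i=1$. Let $\eta$ be the smallest dyadic number which is at least $\min\{\eta_{i-1},1\}$. Then $\hat a^{i-1}$ is $\eta$-comparable with $a$. Since $\eta_i\le1$ by (4.9), we have $T\le\eta_i\le\eta\le2\eta_{i-1}$. So Lemma 4.2(ii) applies and gives (4.10).

We can therefore cross $I\cap[T,2T]$ with steps of length $T\theta D/(8(2T+\theta\eta_i))$, shortening the last one if necessary. By (4.9), this takes at most $33+64T/(\theta\eta_i)$ steps. We sum over $T\in\mathcal T$ and use (4.10) and (4.8). The total number of steps is at most
$$C\log(2Y)+C\,\frac{\sqrt{Y\eta_{i-1}\tau}}{\eta_i}=C\log(2Y)+C\mu\sqrt Y\le C\kappa.$$
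This proves (4.7).

*Step 4: the boundary.* For arbitrary $x\in\Omega$, put
$$x_t:=(1-t)x+\tfrac t2\mathbf 1,\qquad F(t):=g(a\cdot x_t)-g(\hat a^R\cdot x_t).$$
For $2h\le t\le4h$ we have $x_t\in[h,1-h]^N$, so (4.7) bounds $F(t)$. On $[0,4h]$, the function $F$ is within $Ch^s$ of its Taylor polynomial of degree $\nu$. For polynomials of this degree, the uniform norms on $[2h,4h]$ and $[0,4h]$ are equivalent. Hence $|F(0)|\le C(\kappa\delta+h^s)$.

Finally, $|f(x)-\hat f(x)|\le\epsilon+|F(0)|+\delta/2$. Since $\kappa\le Y\le k$, we have $\kappa\delta\le4\kappa\epsilon+4h^s$, and (4.6) follows. $\square$

**Proof of the upper bound in Theorem 2.1:** Take $K=k$, so that $\mathcal A=\mathcal A_k$. Let $h\le1/4$ be the largest dyadic number with $C_1h^s\le m^{-s}$, and let $L:=\min\{k,\frac14\log n\}$. If $B$ is large enough, then $L\ge1$, and the number of queries is at most $(k/h)^{B_0}\sqrt n\log N\le n$. When $R>k$ we use only $k$ rounds, which suffices because $k^{\gamma_k}\le2$. $\square$

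## 5 Constructing the partitions

**Lemma 5.1** *For each $p\in[\rho,1/4]^N$, there is a family $\mathcal V(p)$ which satisfies the Hull Assumption and (4.1).*

**Proof:** Let $y$ be admissible for $p$. Let $P$ and $Q$ be the product measures on $\{0,1\}^N$ with means $p$ and $y$. For $w\ne0$, put
$$Z(v):=w\cdot(v-y),\qquad H:=\{v:\ Z(v)\ge0\}.$$
We first bound $P(H)$ from below.

Under $Q$, each coordinate has variance at least $\rho/2$, and its fourth central moment is at most its variance. Hence
$$E_QZ^4\le(3+2/\rho)(E_QZ^2)^2\le(3/\rho)(E_QZ^2)^2.$$
Hölder's inequality gives $(E_Q|Z|)^2\ge(E_QZ^2)^3/E_QZ^4$. Since $E_QZ=0$, we also have $(E_Q|Z|)^2=4(E_QZ_+)^2\le4Q(H)E_QZ^2$. It follows that $Q(H)\ge\rho/12$. By the Cauchy–Schwarz inequality,
$$Q(H)^2\le P(H)\,E_P\Big(\frac{dQ}{dP}\Big)^2=P(H)\prod_j\Big(1+\frac{(y_j-p_j)^2}{p_j(1-p_j)}\Big)\le P(H)e^{2L}.$$
Thus $P(H)\ge\omega:=\rho^2e^{-2L}/144$.

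Half-spaces in $\mathbb R^d$ have VC dimension $d+1$, so by Sauer's lemma they cut out at most $2^{(d+1)^2}$ subsets of $\{0,1\}^d$. Hence the half-spaces which involve at most $2K$ coordinates cut out at most $N^{2K}2^{(2K+1)^2}$ subsets of $\{0,1\}^N$. Draw $\lceil C\omega^{-1}K^2\log N\rceil$ independent vectors from $P$. By the union bound, with positive probability they meet every such subset of $P$-measure at least $\omega$. Let $\mathcal V(p)$ be a sample for which this happens.

Suppose that the Hull Assumption failed for some $y$ and $J$. Separation would give $w$, supported on $J$, with $w\cdot v<w\cdot y$ for all $v\in\mathcal V(p)$. The corresponding set $H$ would then miss $\mathcal V(p)$, a contradiction. $\square$

## 6 A second model class: compressible directions

We return to the directions of Theorem 7.2 in [5]. Fix $0<q<1$ and $M>1$, and let $\mathcal A_{q,M}$ be the set of probability vectors with $\|a\|_{\ell_q}\le M$. In this section, constants may depend on $s$, $q$ and $M$. The number of coordinates which matter at accuracy $m^{-s}$ is
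$$k:=\min\big\{N,\ \lceil m^{\max\{s,1\}q/(1-q)}\rceil\big\}.\tag{6.1}$$
We define $Y$ from this $k$ by (2.3).

**Theorem 6.1** *Let $m\ge m_0$, $n\ge(m\log N)^B$ and $1\le R\le\infty$, where $m_0$ and $B$ depend only on $s,q,M$. Then*
$$c\sqrt Y\le\kappa_R(\mathcal A_{q,M};n,m)\le C\sqrt Y\min\{m,Y\}^{\gamma_R}.\tag{6.2}$$
*In particular, $\kappa_\infty\asymp\sqrt Y$. If also $m\ge CN^{1/q}$, then the right side of (6.2) is the exact order for every $R$. The lower bounds hold for all $n\ge2$ and for randomized algorithms.*

**Proof:** For the lower bound we use Lemma 3.2. If $s\ge1$, take $g(t)=t$ and $\eta=8m^{-s}$. If $s<1$, take the profile (3.2) and $\eta=C_s/m$. In both cases $\eta^qk^{1-q}\le C$. With $d=\lfloor ck\rfloor$ and $c\le1/3$ small, the vectors in that lemma satisfy
$$\|a\|_{\ell_q}^q\le1+\eta^qd^{1-q}\le M^q.$$
Together with $\kappa_R\ge1$, this proves the left inequality.

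If $m\ge CN^{1/q}$, then $k=N$. With $\tau$ as in (3.2), the layers in (3.5) have total mass at most $\tau N$. So the vector (3.5) satisfies
$$\|a\|_{\ell_q}^q\le1+N^{1-q}(\tau N)^q=1+N\tau^q\le M^q.$$
Hence §3.2 applies, with the left inequality of (6.2) in place of (3.3).

For the upper bound, choose a dyadic $h\asymp1/m$ with $2C_1h^s\le m^{-s}$. Every $a\in\mathcal A_{q,M}$ satisfies $\sigma_j(a)\le Mj^{1-1/q}$ and $\sigma_N(a)=0$. So there are integers $k'\le K\le N$, with $k'\asymp k$ and $K\le m^C$, such that
$$\sigma_{k'}(a)\le\zeta,\qquad\sigma_K(a)^{\bar s}\le h^s/k',\qquad a\in\mathcal A_{q,M}.$$
Keep the $K$ largest entries of $a$, and add the discarded mass to the largest one. The new vector lies in the set $\mathcal A$ of §4, with $k'$ in place of $k$. By (2.1), the ridge function changes by at most $h^s/k'$.

We apply Theorem 4.3 with $L=\min\{k',\frac14\log n\}$ and $\min\{R,k'\}$ rounds. For large $B$, it uses at most $n$ queries. Since $\kappa\le k'$ in (4.6), the error is at most
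$$C_1\big(\kappa\operatorname{dist}(f,\mathcal F(\mathcal A_{q,M}))+2h^s\big).$$
This proves the right inequality of (6.2). $\square$

**Remarks:**

1. For $s=2$, the case worked out in [5], and $N\ge m^{2q/(1-q)}$, any analogue of Theorem 4.2 of [5] for these ridge functions must have a constant of at least $c\,m^{q/(1-q)}/\sqrt{\log n}$ in front of $\epsilon$. A bounded constant requires $\exp(c\,m^{2q/(1-q)})$ queries.

2. We count queries only. The fits in §4 are nonconvex minimizations, and we make no claim about running time.

3. Two ranges remain open. We have not determined $\kappa_R$ for budgets below our polynomial threshold, such as the budget of Theorem 7.2 in [5]. For compressible directions with $m<CN^{1/q}$ and bounded $R$, the two sides of (6.2) need not agree.
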